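# The Pass Complexity of Estimating Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many passes over an $n\times n$ matrix are needed to estimate its largest singular value when the matrix does not fit in memory. Fix $\delta\in(0,1)$, let $n$ be large, and let $n^{-\delta/50}\le\epsilon\le 1$. We prove that every randomized algorithm which uses $n^{2-\delta}$ bits and is accurate to a factor $1+\epsilon$ makes $\Omega(\delta^2\log n/\sqrt\epsilon)$ passes, even if the matrix arrives row by row (in a worst-case order). The Lanczos method achieves $O(\log n/\sqrt\epsilon)$ passes with nearly linear memory, so for fixed $\delta$ the bound is tight.

We also show that with this much memory every constant approximation factor requires $\Omega(\log n)$ passes. Both bounds extend to the second eigenvalue of an unweighted graph, the first for $\epsilon\ge n^{-\delta/200}$. The algorithms may be nonlinear and computationally unbounded, and they need not produce a singular vector.

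**Keywords:** Singular Value Decomposition, pass-efficient algorithms, lower bounds, communication complexity

## 1. Introduction

Drineas, Frieze, Kannan, Vempala, and Vinay (2004) proposed the Singular Value Decomposition (SVD) as a way of clustering very large graphs. In their terms a cluster of a matrix $A$ is a unit vector $x$, its weight is $\|x^TA\|$, and the singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the weights in an optimal clustering. Their algorithm reads $A$ twice and finds the leading squared weights up to an additive error $\epsilon\|A\|_F^2$. Since $\|A\|_F^2$ may be as large as $n\sigma_1^2$, this error can exceed the quantity being estimated. They ended by asking what additional passes can achieve, and pointed out that the sampling lower bounds of Bar-Yossef (2003) do not address this.

Iterative methods give one half of the answer: about $\log n/\sqrt\epsilon$ passes suffice for relative error $\epsilon$. We prove the other half. For fixed $\delta$ and $\epsilon$ not too small, raising the memory from nearly linear to $n^{2-\delta}$ bits saves at most a constant factor in passes. This is so even if we only want to know the weight of the heaviest cluster.

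### 1.1. The problem

In the *sparse unordered* representation of Drineas et al., a matrix is a list of triples $(i,j,A_{ij})$ in arbitrary order, with each entry listed at most once. Our lower bounds hold in the special case of *row order*, where the entries of each row are consecutive. Entries are integers of absolute value at most $n^2$.

An algorithm scans the same list $p$ times and keeps $S$ bits between consecutive items. Its running time is unlimited and it has free access to a random string. It *$\alpha$-estimates* a quantity $\sigma$ if, on every input, its output lies in $[\sigma,\alpha\sigma]$ with probability at least $2/3$.

One pass multiplies a vector by $A$ or $A^T$. Hence, for $\epsilon\ge 1/n$, the Lanczos method $(1+\epsilon)$-estimates $\sigma_1$ in $O(\log n/\sqrt\epsilon)$ passes while storing $O(n)$ numbers (Kuczyński & Woźniakowski, 1992). Logarithmic precision suffices (Musco, Musco, & Sidford, 2018).

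### 1.2. Lower bounds on the number of passes

In the following theorems $\delta\in(0,1)$ is arbitrary, $n\ge n_0(\delta)$, and $c_1,c_2>0$ are absolute constants.

**Theorem 1.** *Let $n^{-\delta/50}\le\epsilon\le1$. An algorithm which $(1+\epsilon)$-estimates $\sigma_1$ of $n\times n$ matrices in row order, using at most $n^{2-\delta}$ bits, makes at least $c_1\delta^2\ln n/\sqrt\epsilon$ passes.*

**Theorem 2.** *Let $\alpha\ge2$. An algorithm which $\alpha$-estimates $\sigma_1$ of $n\times n$ matrices in row order, using at most $n^{2-\delta}$ bits, makes at least $c_2\delta^2\ln n/(\alpha^4\ln\alpha)$ passes.*

**Theorem 3.** *With smaller absolute constants, and with $\epsilon\ge n^{-\delta/200}$ in Theorem 1, both theorems hold for estimating $\sigma_2$ of an $n\times n$ matrix with entries in $\{0,1\}$. Consequently they hold for the second largest adjacency eigenvalue of an unweighted bipartite graph on $2n$ vertices, given as a list of edges.*

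For fixed $\delta$, and $\epsilon$ in the range of Theorem 1, the optimal number of passes for $\sigma_1$ is therefore $\Theta(\log n/\sqrt\epsilon)$. The weight of a given cluster can be computed in one more pass with $O(n\log n)$ more bits. So, with $\delta/2$ in place of $\delta$ and a smaller constant, Theorem 1 also applies to finding a cluster of nearly maximum weight.

Comparable earlier bounds either restrict how the algorithm accesses $A$ or require it to output a vector (Section 6). We know of no earlier lower bound of $n^{1+\Omega(1)}$ bits for constant-factor estimation of $\sigma_1$ by unrestricted multi-pass algorithms.

### 1.3. Outline of the argument

It is not enough to show that the algorithm fails to learn the top singular vector. We need two distributions with different values of $\sigma_1$ on which its output has almost the same law. There are three steps.

First, suppose that players on a line hold independent random orthogonal matrices, and that they have too few rounds to carry a vector along the line. We show that the conditional mean of the product of their matrices, given everything they say, is extremely small (Section 3.2).

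Second, we turn this bound on a mean into a bound on a distribution (Section 3.3). Differentiating with respect to the starting vector, and conditioning on its trajectory, produces exactly such a conditional mean in one dimension fewer.

Third, we put random orthogonal blocks on the edges of a graph of large girth and plant a singular vector one edge at a time (Section 4). Each step reduces to the problem on a line. The algorithm notices none of the steps, but together they move $\sigma_1$ (Section 5).

## 2. Linear algebra background

We write $\|X\|_2$ and $\|X\|_F$ for the 2-norm and the Frobenius norm, and $\langle X,Y\rangle=\mathbf{Tr}(X^TY)$. For a $d\times d$ matrix let
$$f(X)=\|X\|_F^2/d .$$
The identity has $f=1$. If $\|X\|_2,\|Y\|_2\le1$, then $f(XY)\le\min\{f(X),f(Y)\}$.

Let $d\ge3$ and let $\mu$ be the Haar probability measure on the orthogonal group $O(d)$. For $R\subseteq O(d)$ of positive measure, put
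$$h(R)=\ln(1/\mu(R)),\qquad M(R)=\mathbf E(U\mid U\in R).$$
Lemmas 1–3 are proved in the appendix.

**Lemma 1.** *(a) $\|M(R)\|_F^2\le 6h(R)/d$.*

*(b) Take the biadjacency matrix of a $\Delta$-regular bipartite graph with at most $d$ vertices on each side. Replace its ones by independent Haar matrices and its zeros by zero blocks. With probability at least $0.99$ the result has 2-norm at most $C_1\sqrt\Delta$, where $C_1\ge1$ is an absolute constant.*

We also need random orthogonal matrices which almost fix the first coordinate vector $e_1$. Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Let $k(x,z)$ be proportional to $\exp(d^2\langle x,z\rangle)$, normalized to have $\omega$-integral one in either argument, and put
$$K(x,y)=\int k(x,z)k(y,z)\,d\omega(z).$$
Both kernels are symmetric and orthogonally invariant. The *planted law* $\mathcal D$ on $O(d)$ has density $Z\mapsto K(Ze_1,e_1)$ with respect to $\mu$.

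**Lemma 2.** *If $Z\sim\mathcal D$, then $\mathbf E(1-\langle Ze_1,e_1\rangle)\le 2/d$.*

Finally, for $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ on at most $\Delta^g$ vertices (Erdős & Sachs, 1963). Its bipartite double cover is $\Delta$-regular, has girth at least $g$, and has at most $\Delta^g$ vertices on each side.

## 3. Products of orthogonal matrices

### 3.1. The communication problem

Players $1,\dots,L$ hold matrices $U_1,\dots,U_L\in O(d)$. They write messages on a blackboard according to a fixed schedule. Each message is a Borel function of the writer's matrix and the earlier messages.

The schedule consists of $q$ *phases*, and at most $T$ bits are written in each. A player who is scheduled to write during a phase is *active* in it; the others are *silent*. The protocol has *width* $b$ if no $b+1$ consecutive players are active in the same phase. Active players may interact freely within a phase.

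Let $\Pi$ denote the transcript. The inputs producing a given transcript form a *rectangle* $R_1\times\cdots\times R_L$. Put $W=U_1U_2\cdots U_L$. Let $Q=\mu^L$, and let $P$ have density $K(We_1,e_1)$ with respect to $Q$. Then $W\sim\mu$ under $Q$ and $W\sim\mathcal D$ under $P$. All expectations in this section refer to $Q$.

**Theorem 4.** *Let $\gamma\in(0,1)$, $d\ge d_0(\gamma)$ and $T=d^{2-\gamma}$. Suppose that $L$ is even and*
$$L\ge 200\,bq/\gamma,\qquad (L\ln d)^b\le d^{\gamma/10}.$$
*Then the laws of $\Pi$ under $P$ and $Q$ are at total variation distance at most $1/d$.*

### 3.2. The conditional mean

Put $\lambda=50q\ln d$. Call $R\subseteq O(d)$ *clean* if
$$\mathbf{Var}(\langle U,X\rangle\mid U\in R)\le\lambda\|X\|_F^2/d\quad\text{for every }X.$$
The whole group is clean and has mean zero. Applying the definition to each entry of $XUY$ shows that, for clean $R$ and fixed $X,Y$,
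$$\mathbf E\big(f(XUY)\mid U\in R\big)\le f(XM(R)Y)+\lambda f(X)f(Y).\tag{1}$$

**Lemma 3.** *Every $R$ of positive measure has a clean subset $R'$ with $h(R')\le(1+1/q)(h(R)+1)$.*

**Lemma 4.** *Let $T\ge1$ and $\theta=66qT/d^2$, and suppose that $2qLb\lambda^b\sqrt\theta\le1$. For an interval $I$ of players, let $U_I$ be the ordered product of their matrices. Then*
$$\mathbf E\, f\big(\mathbf E(U_I\mid\Pi)\big)\le\theta^{|I|/(4bq)}+2qLe^{-T}.$$

**Proof:** We first refine the transcript so that all sides of its rectangles are clean. For $t=0,\dots,q$ we construct disjoint rectangles, the *cells of time $t$*, with the following properties.

1. The messages of the first $t$ phases are constant on each cell.
2. Every side of a cell is clean and has $h\le h_t$, where $h_0=0$ and $h_t=(1+1/q)(h_{t-1}+4T)$.
3. For $t\ge1$, each cell lies in a cell of time $t-1$. The two have the same sides for the players who are silent in phase $t$.

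At time $0$ the whole space is the only cell. The messages of phase $t$ split a cell of time $t-1$ into at most $2^T$ rectangles and affect only the active sides. Discard the rectangles of relative measure below $2^{-T}e^{-T}$.

From each active side of a surviving rectangle, repeatedly remove a clean piece given by Lemma 3, until at most an $e^{-T}$ fraction of that side remains. Discard the remainder. Every piece has
$$h\le(1+1/q)(h_{t-1}+T\ln2+2T+1)\le h_t,$$
so the removal terminates. The products of these pieces with the silent sides are the new cells.

The total measure discarded in all phases is at most $q(L+1)e^{-T}\le 2qLe^{-T}$. Also $h_t\le11qT$. By Lemma 1(a), every side $R_i$ of every cell satisfies
$$f(M(R_i))\le\theta.\tag{2}$$

Now let $I$ be any set of players, and call its maximal intervals its *runs*. For a cell $R$ and an interval $J$, let $M_J$ be the ordered product of the matrices $M(R_i)$, $i\in J$. Define
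$$\Phi_R(I)=\prod_{\text{runs }J\text{ of }I}f(M_J),\qquad F_t(I)=\sum_{\text{cells }R\text{ of time }t}Q(R)\,\Phi_R(I).$$
Put $a=\theta^{1/(4bq)}<1$ and $w_t(l)=\theta\, a^{\max\{l-2bt,\,0\}}$. We claim that
$$F_t(I)\le(1+1/q)^t\prod_{\text{runs }J\text{ of }I}w_t(|J|).\tag{3}$$
For $t=0$ this holds because $M(O(d))=0$; for empty $I$ both sides equal one.

Let $t\ge1$. A run of length at most $2bt$ contributes at most $\theta$ to $\Phi_R(I)$ by (2), and $\theta$ is its factor in (3). So we may remove such runs and assume that every run is longer than $2bt$.

Trim each run from both ends until its end players are silent in phase $t$. This removes at most $2b$ players from the run and cannot decrease $\Phi_R$. Call the trimmed set $I'$.

Fix a cell $R$ of time $t-1$. For a run $J$ of $I'$, let $N_J$ be the ordered product in which an active player $i$ contributes $U_i$ and a silent one contributes $M(R_i)$. Inside a cell of time $t$ contained in $R$, the $U_i$ are independent. So the mean of the tensor $\bigotimes_JN_J$ over that cell is that cell's $\bigotimes_JM_J$. By Jensen's inequality, the cells inside $R$ contribute to $F_t(I')$ at most
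$$Q(R)\ \mathbf E\Big(\prod_Jf(N_J)\ \Big|\ R\Big).$$
Apply (1) to the active players one at a time. Each is either replaced by its mean, or deleted at the price of a factor $\lambda$. Summing over $R$ gives
$$F_t(I)\le\sum_{D}\lambda^{|D|}F_{t-1}(I'\setminus D),\tag{4}$$
where $D$ ranges over the sets of active players in $I'$.

Consider a run of $I$ of length $l$ which contains $r$ runs of $D$. These have length at most $b$ and avoid the ends of the trimmed run. They therefore leave exactly $r+1$ nonempty intervals, of lengths $l_0,\dots,l_r$ with $\sum l_j\ge l-2b-rb$. Hence
$$\prod_{j=0}^r w_{t-1}(l_j)\le\theta^{r+1}a^{\,l-2b-rb-2b(t-1)(r+1)}\le w_t(l)\,(\theta a^{-2bt})^r\le w_t(l)\,\theta^{r/2}.$$
There are at most $(Lb)^r$ sets $D$ with $r$ runs in total, and each has $|D|\le br$. Moreover
$$\sum_{r\ge0}\big(Lb\lambda^b\sqrt\theta\big)^r\le\sum_{r\ge0}(2q)^{-r}\le1+1/q .$$
Inserting the induction hypothesis into (4) now proves (3).

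For an interval $I$, (3) gives $F_q(I)\le e\sqrt\theta\cdot\theta^{|I|/(4bq)}\le\theta^{|I|/(4bq)}$. Partition the discarded set according to the transcript. Together with the cells of time $q$ this gives a partition which refines $\Pi$. The mean of $U_I$ on a cell is $M_I$, and its mean on any other part has $f\le1$. Jensen's inequality completes the proof. □

### 3.3. From the mean to the distribution

**Proof of Theorem 4:** We shall use Lemma 4 in dimension $d-1$. There $\theta\le Ld^{-\gamma}\le d^{-0.9\gamma}$ and $\lambda\le L\ln d$, so
$$2qLb\lambda^b\sqrt\theta\le L^2\lambda^b\sqrt\theta\le d^{0.3\gamma-0.45\gamma}\le1 .$$
If $|I|=L/2$, then $|I|/(4bq)\ge25/\gamma$. Consider any protocol with the given parameters whose inputs $U'_i$ are independent Haar matrices in $O(d-1)$. For such an interval and large $d$,
$$\mathbf E\,\big\|\mathbf E(U'_I\mid\Pi)\big\|_F\le\big(d\,(d^{-22}+2qLe^{-d})\big)^{1/2}\le d^{-10}.\tag{5}$$

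Write $W=W_1W_2$, where $W_1$ and $W_2$ are the products over the two halves of the line. For a transcript $\tau$ of positive probability, define two probability densities on the sphere:
$$\nu_\tau(z)=\mathbf E\big(k(W_2e_1,z)\mid\Pi=\tau\big),\qquad\nu'_\tau(z)=\mathbf E\big(k(W_1^Te_1,z)\mid\Pi=\tau\big).$$
The halves are independent given $\tau$, and $K(We_1,e_1)=K(W_2e_1,W_1^Te_1)$. Therefore
$$\frac{P(\Pi=\tau)}{Q(\Pi=\tau)}=\int\nu_\tau\nu'_\tau\,d\omega .$$
For $y,y'\ge0$ we have $1-yy'\le(1-y)_++(1-y')_+$. So the total variation distance is at most
$$\tfrac12\,\mathbf E\|\nu_\Pi-1\|_{L^1(\omega)}+\tfrac12\,\mathbf E\|\nu'_\Pi-1\|_{L^1(\omega)} .\tag{6}$$
It suffices to bound the first expectation. The second is handled by transposing the matrices and reversing the line.

Define
$$\phi_\tau(x)=\int\operatorname{sign}(\nu_\tau(z)-1)\,(k(x,z)-1)\,d\omega(z),$$
and put $\phi_\tau=0$ for transcripts of probability zero. Each $\phi_\tau$ is smooth and has mean zero on the sphere. Its gradient along the sphere has length at most $d^2$, because that of $k(\cdot,z)$ has length at most $d^2k(\cdot,z)$.

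Keep the protocol and the functions $\phi_\tau$ fixed, and let the starting vector vary:
$$\psi(x)=\mathbf E\,\phi_\Pi(W_2x).$$
Then $\psi(e_1)=\mathbf E\|\nu_\Pi-1\|_{L^1(\omega)}$ and $\int\psi\,d\omega=0$. For a unit vector $v\perp x$,
$$\partial_v\psi(x)=\mathbf E\,\langle\nabla\phi_\Pi(W_2x),\,W_2v\rangle .\tag{7}$$

Condition on the trajectory $x_L=x$, $x_{i-1}=U_ix_i$. Let $E_i$ be a $d\times(d-1)$ matrix, chosen as a Borel function of $x_i$, whose columns are an orthonormal basis of $x_i^\perp$. Then
$$U_i=x_{i-1}x_i^T+E_{i-1}U_i'E_i^T,$$
where the $U'_i$ are independent Haar matrices in $O(d-1)$, independent of the trajectory. For each fixed trajectory, our protocol is a protocol on the $U_i'$ with the same schedule.

Let $I$ be the second half of the line. Then $W_2v=E_{L/2}U'_IE_L^Tv$. The other vector in (7), $\nabla\phi_\Pi(x_{L/2})$, is determined by the transcript and the trajectory. So (5) gives $|\partial_v\psi(x)|\le d^2\cdot d^{-10}$ for all $x$ and $v$.

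Since $\psi$ has mean zero and the sphere has diameter $\pi$, we get $\psi(e_1)\le\pi d^{-8}$. Hence (6) is at most $1/d$. □

## 4. Matrices of large girth

Let $B$ be a matrix with entries in $[0,1]$. Its graph $\Gamma$ is bipartite and joins row $i$ to column $j$ when $B_{ij}\ne0$. A *colouring* of $B$ assigns one of $\chi\ge2$ colours to each row, so that a path in $\Gamma$ whose rows all have the same colour contains at most two rows.

Take independent Haar matrices $G_w\in O(d)$ for the vertices of $\Gamma$, and independent matrices $Z_{ij}\in O(d)$ for its edges. Let $A$ be the block matrix whose $(i,j)$ block is
$$B_{ij}\,G_iZ_{ij}G_j^T .$$
We call $A$ a *random lift* of $B$ if every $Z_{ij}\sim\mu$, and a *planted lift* if every $Z_{ij}\sim\mathcal D$. In a random lift the matrices $G_iZ_{ij}G_j^T$ are independent and Haar.

A planted lift retains the top singular value of $B$. To see this, let $u,v$ be nonnegative top singular vectors of $B$. Test $A$ against the unit vectors with blocks $u_iG_ie_1$ and $v_jG_je_1$. The result is $\sum u_iB_{ij}v_j\langle Z_{ij}e_1,e_1\rangle$. By Lemma 2 and Markov's inequality, with probability at least $0.99$,
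$$\|A\|_2\ge(1-200/d)\,\|B\|_2 .\tag{8}$$

We present a lift one block row at a time, colour by colour. In the next theorem the algorithm may inspect a whole block row exactly. Its memory is counted only between block rows.

**Theorem 5.** *Let $\delta\in(0,1)$, $n\ge n_0(\delta)$, $p\ge1$ and $d=\lfloor n^{1-\delta/10}\rfloor$. Let $B$ have at most $n^{\delta/10}$ rows, columns and nonzero entries, and a colouring with $\chi$ colours. Put $L=2\lceil200\chi^2p/\delta\rceil$, and suppose that*
$$\operatorname{girth}(\Gamma)\ge13L,\qquad(L\ln n)^\chi\le n^{\delta/30}.\tag{9}$$
*Then for every $p$-pass algorithm with $n^{2-\delta}$ bits, the probabilities of accepting a planted lift and a random lift differ by at most $0.01$.*

**Proof:** Change the law of $Z_{ij}$ from $\mu$ to $\mathcal D$ one edge at a time. There are at most $n^{\delta/10}\le 0.01d$ steps. It suffices to show that the step for an edge $(i_0,j_0)$ changes the acceptance probability by at most $1/d$.

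*Levels.* Grow a tree from the column $j_0$, without using the edge $(i_0,j_0)$, and assign levels $\ell(w)$ as follows.

- The root $j_0$ has level $1$.
- The children of a column of level less than $L$ are all its remaining neighbours. They receive the level of that column.
- The children of a row of level $r-1$ are all its remaining neighbours. They receive level $r-1$ if the colour of the row is congruent to $r$ modulo $\chi$, and level $r$ otherwise.
- Columns of level $L$ are leaves.

By the definition of a colouring, a path down the tree meets at most three rows of each level. So the depth is less than $6L$. The girth condition ensures that we do obtain a tree, and that it contains neither $i_0$ nor any neighbour of $i_0$ other than $j_0$. Apart from $(i_0,j_0)$, every edge at a vertex of level less than $L$ is a tree edge.

*Embedding the line.* Let $(U_1,\dots,U_L)$ have law $Q$ or $P$, and set $Z_{i_0j_0}=W$. Independently of these matrices, draw in public all the other $Z_{ij}$ from their current laws, an independent Haar matrix $O_w$ for each vertex, and the random string of the algorithm.

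Since a tree has no cycles, there are public orthogonal matrices $H_w$ with $H_{j_0}$ equal to the identity and $Z_{ij}=H_iH_j^T$ on every tree edge. Let $X_r=U_{r+1}\cdots U_L$, so that $X_L$ is the identity. Define
$$G_w=O_wX_{\ell(w)}H_w^T\ \text{ in the tree},\qquad G_w=O_w\ \text{ outside it}.$$
Because of the factors $O_w$, the $G_w$ are independent Haar matrices, independent of all the $Z_{ij}$. The resulting matrix $A$ therefore has exactly the law before the step under $Q$, and exactly the law after it under $P$.

On a tree edge,
$$G_iZ_{ij}G_j^T=O_iX_{\ell(i)}X_{\ell(j)}^TO_j^T .$$
This equals $O_iO_j^T$ if the levels agree, and $O_iU_rO_j^T$ if $\ell(i)=r-1$ and $\ell(j)=r$. On the edge $(i_0,j_0)$ we get $O_{i_0}WX_1^TO_{j_0}^T=O_{i_0}U_1O_{j_0}^T$. All other blocks are public.

Thus every block row is public or can be computed by one player, its *owner*. Player $1$ owns row $i_0$. Player $r\ge2$ owns the rows of level $r-1$ whose colour is not congruent to $r$.

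*Simulation.* Fix the public randomness. The players run the algorithm, and after each owned block row its owner writes down the memory state. Public rows need no message. The transcript determines the output.

Let each colour in each pass be a phase, so that $q=\chi p$. During colour $j$, the players $r\ge2$ with $r\equiv j\pmod\chi$ are silent. So the protocol has width $b=\chi$. A phase uses at most $n^{\delta/10}n^{2-\delta}\le d^{2-\delta/2}$ bits. Finally, $(L\ln d)^\chi\le n^{\delta/30}\le d^{\delta/20}$. Theorem 4 applies with $\gamma=\delta/2$, and averaging over the public randomness finishes the proof. □

## 5. The lower bounds

It remains to find matrices $B$ whose planted and random lifts have different norms. The lifts have at most $n$ rows and columns, and we pad them with zeros. Rounding entries to multiples of $n^{-2}$ changes the 2-norm by at most $1/n$, and scaling by $n^2$ then gives a legal input. These operations act row by row, so Theorem 5 covers them.

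Suppose that the two norms are separated by more than the approximation factor, each with probability at least $0.98$. Comparing the estimate with a threshold then gives acceptance probabilities which differ by more than $1/4$. This contradicts Theorem 5 whenever its hypotheses hold.

### 5.1. Large approximation factors

**Proof of Theorem 2:** Suppose that $1\le p<c_2\delta^2\ln n/(\alpha^4\ln\alpha)$. Put
$$\Delta=\lceil 4C_1^2\alpha^2\rceil,\qquad \chi=\Delta,\qquad g=\Big\lfloor\frac{\delta\ln n}{100\ln\Delta}\Big\rfloor .$$
If $c_2$ is small enough, then $\Delta^2\le\ln n$ and $g\ge13L$.

Take a $\Delta^2$-regular bipartite graph of girth at least $g$ with at most $\Delta^{2g}\le n^{\delta/50}$ vertices on each side. Split it into perfect matchings $\mathcal M_{ij}$, $1\le i,j\le\Delta$. The rows of $B$ are the pairs $(i,x)$ with $x$ a left vertex, and its columns are the pairs $(j,y)$ with $y$ a right vertex. The entry is $1$ if $xy\in\mathcal M_{ij}$ and $0$ otherwise.

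The graph $\Gamma$ is $\Delta$-regular. Forgetting the first coordinate maps a cycle of $\Gamma$ to a closed non-backtracking walk, so $\Gamma$ has girth at least $g$. Rows with the same $i$ have disjoint supports, so $i$ defines a colouring. There are at most $\Delta^2n^{\delta/50}\le n^{\delta/10}$ nonzero entries, and
$$(L\ln n)^\chi\le(\ln n)^{2\sqrt{\ln n}}\le n^{\delta/30}.$$
Thus Theorem 5 applies.

We have $\|B\|_2=\Delta$. By (8) and Lemma 1(b), a planted lift has norm at least $(1-200/d)\Delta$ and a random lift has norm at most $C_1\sqrt\Delta$, each with probability at least $0.99$. The ratio is at least $(2-o(1))\alpha$, a contradiction. □

### 5.2. Small relative error

**Proof of Theorem 1:** For $\epsilon>10^{-4}$ the result follows from Theorem 2 with $\alpha=2$. Let $\epsilon\le10^{-4}$, and suppose that $1\le p<c_1\delta^2\ln n/\sqrt\epsilon$.

Let $s$ be the largest odd integer not exceeding $1/(12\sqrt\epsilon)$. Then $s\ge3$ and $s\ge1/(24\sqrt\epsilon)$. Put $\Delta=\lceil4C_1^2\rceil$ and $g=\lfloor\delta\ln n/(50\ln\Delta)\rfloor$. Take a $\Delta$-regular bipartite graph of girth at least $g$ with at most $n^{\delta/50}$ vertices on each side, and call its vertices *hubs*. Replace each edge by a path of $s$ edges, directed from left to right.

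Let $B$ have a row for each edge and a column for each vertex of the subdivided graph. The entry is $\deg(w)^{-1/2}$ when the vertex $w$ is an end of the edge, and $0$ otherwise. Colour the edges of each path $1,2,1,\dots,1$. The monochromatic components are stars, so this is a colouring with $\chi=2$.

Since $s\le n^{\delta/100}$, the matrix $B$ has at most $2s\Delta n^{\delta/50}\le n^{\delta/10}$ nonzero entries. Its graph $\Gamma$ has girth at least $2sg$, which is at least $13L$ if $c_1$ is small enough. Also $(L\ln n)^2=O(n^{\delta/50}\ln^4n)$. So (9) holds and Theorem 5 applies.

The vector with entries $\sqrt{\deg(w)}$ shows that $\|B\|_2\ge\sqrt2$. By (8), a planted lift has norm at least $\sqrt2(1-200/d)$ with probability at least $0.99$.

Now consider a random lift. Multiplying a block row on the left by an orthogonal matrix does not change the norm. So we may assume that the row of an edge $u\to v$ has blocks $V_{uv}/\sqrt{\deg u}$ and $\mathrm{Id}/\sqrt{\deg v}$, with independent Haar matrices $V_{uv}$. Write a vector $z$ in blocks as $z_w=\sqrt{\deg w}\;y_w$. Then
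$$\|Az\|^2=2\|z\|^2-\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{u\to v}\|V_{uv}y_u-y_v\|^2 .$$

For a path $\rho$ from hub $u$ to hub $v$, let $\mathcal E_\rho$ be its share of $\mathcal E$ and let $V_\rho$ be the composition of its matrices. The Cauchy–Schwarz inequality gives
$$\|V_\rho y_u-y_v\|^2\le s\mathcal E_\rho,\qquad\|y_w\|^2\le2\|y_u\|^2+2s\mathcal E_\rho\quad\text{for }w\in\rho.$$
The $V_\rho$ are independent and Haar. By Lemma 1(b), with probability at least $0.99$ the block matrix which they form has norm at most $\Delta/2$. In that case, for every $z$,
$$s\mathcal E\ge\sum_\rho\|V_\rho y_u-y_v\|^2\ge\frac\Delta2\sum_{\text{hubs }w}\|y_w\|^2 .$$
Consequently
$$\|z\|^2=\sum_{u\to v}\big(\|y_u\|^2+\|y_v\|^2\big)\le4s\Delta\sum_{\text{hubs }w}\|y_w\|^2+4s^2\mathcal E\le12s^2\mathcal E .$$
Hence $\|A\|_2^2\le2-1/(12s^2)\le2-12\epsilon$, and so $\|A\|_2\le\sqrt2(1-3\epsilon)$.

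Both $1/d$ and $1/n$ are $o(\epsilon)$. The ratio of the two norms therefore exceeds $1+2\epsilon$ even after rounding, a contradiction. □

### 5.3. Unweighted graphs

**Proof of Theorem 3:** Let $t=\lceil n^{\delta/10}\rceil$ and $n'=\lfloor n/(2t)\rfloor$. Use the lifts of Section 5.1 or 5.2 with parameters $n'$ and $\delta/2$. This is allowed because $n^{2-\delta}\le (n')^{2-\delta/2}$ and $\epsilon\ge(n')^{-\delta/100}$. The block size satisfies $n'/d\le2n^{\delta/20}$.

In both lifts, each nonzero block is a Haar matrix times a number in $(0,1]$. A coordinate of a uniform unit vector exceeds $\beta$ in absolute value with probability at most $2e^{-d\beta^2/2}$. So with probability $1-o(1)$ all entries of $A$ are bounded by $\beta=4\sqrt{\ln n/d}$.

Replace each entry $a$ of $A$ by a $t\times t$ array of independent signs with mean $a/\beta$, truncated to $[-1,1]$ if necessary. Call the result $Y$. An $N\times N$ matrix with independent, centred, uniformly bounded entries has norm $O(\sqrt N)$ with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5). Thus, with probability $1-o(1)$,
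$$\Big|\frac\beta t\|Y\|_2-\|A\|_2\Big|=O\big(\beta\sqrt{n'/t}\big)=O\big(n^{-\delta/40}\sqrt{\ln n}\big)=o(n^{-\delta/200}).$$
This is negligible compared with the gap between the two norms.

Let $\mathbf 1$ be the all-ones vector of length $2tn'$, and put
$$C=\frac12\left(\mathbf 1\mathbf 1^T+\begin{pmatrix}Y&-Y\\-Y&Y\end{pmatrix}\right).$$
This is a 0-1 matrix, which we pad with zeros to size $n\times n$. The second summand annihilates $\mathbf 1$ on both sides. So the nonzero singular values of $C$ are $tn'$ together with those of $Y$. Since $\|Y\|_2\le tn'$, we have $\sigma_2(C)=\|Y\|_2$.

Each row of $C$ is computed from one row of $A$ and the random string. An algorithm for $\sigma_2(C)$ with too few passes would therefore contradict Theorem 5. Finally, the bipartite graph with biadjacency matrix $C$ has eigenvalues $\pm\sigma_i(C)$. □

## 6. Recent related work and conclusions

Lower bounds of order $\log n/\sqrt\epsilon$ are known when the matrix can be accessed only through matrix-vector products. Simchowitz, El Alaoui, and Recht (2018) prove one for principal components, and Bakshi and Narayanan (2023) for spectral low-rank approximation; see also Zhang et al. (2026). Li and Woodruff (2016) show that a linear sketch which $\alpha$-estimates $\sigma_1$ has dimension $\Omega(n^2/\alpha^4)$. Kacham and Woodruff (2023) show that recovering a low-rank matrix from $n^{2-\delta}$ noisy linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds. All of these restrict the form of the algorithm.

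For unrestricted algorithms, Price and Xun (2024) prove that finding the top singular vector to sufficiently good constant accuracy in one pass takes $\Omega(n^2)$ bits. They also show that one pass and nearly linear memory suffice in row order when $\sigma_1/\sigma_2$ is at least a large multiple of $\log n$. Kacham and Woodruff (2024) treat random order. The multi-pass bounds of Braverman et al. (2020) for Schatten norms, and of Garg et al. (2026) for detecting sparse principal components, concern memory at most linear in the dimension.

Several of our tools have predecessors. The problem of Section 3 is a continuous relative of pointer chasing (Nisan & Wigderson, 1993) and of gap cycle counting (Assadi et al., 2020; Assadi & N, 2021), where the players hold permutations. Refining a protocol until its conditional covariances are bounded is an idea of Girish, Sinha, Tal, and Wu (2023). Our greedy implementation is modelled on the density-restoring partitions of Göös, Pitassi, and Watson (2017). Deducing indistinguishability from a low-degree bound which survives restrictions is in the spirit of Chattopadhyay, Hatami, Lovett, and Tal (2019). Randomizing a product by cancelling group elements goes back to Kilian (1988).

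We have determined the dependence on $n$ and $\epsilon$ for fixed $\delta$ and $\epsilon\ge n^{-\delta/50}$. We do not claim that the dependence on $\delta$ or $\alpha$ is optimal. Our proof also relies on the order of the rows, and it would be interesting to know whether Theorem 1 survives when that order is random.

## Appendix

**Proof of Lemma 1:** We use a standard comparison with Gaussian matrices (Marcus & Pisier, 1981). Let $G$ be a $d\times d$ matrix of independent standard Gaussians, with singular values $s_i$. In the polar decomposition $G=U(G^TG)^{1/2}$, the factor $U$ is Haar and independent of the other factor. By orthogonal invariance, $\mathbf E(G\mid U)=\kappa U$ with $\kappa=\mathbf E\sum_is_i/d$.

We have $\mathbf E\sum s_i^2=d^2$ and $\mathbf E\sum s_i^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $d^2\le(\kappa d)^{2/3}(3d^3)^{1/3}$, that is, $\kappa^2\ge d/3$.

For (a), two applications of Jensen's inequality give
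$$e^{\kappa\langle M(R),X\rangle}\le e^{h(R)}\,\mathbf Ee^{\kappa\langle U,X\rangle}\le e^{h(R)}\,\mathbf Ee^{\langle G,X\rangle}=e^{h(R)+\|X\|_F^2/2}.$$
Taking $X=\kappa M(R)$ yields $\kappa^2\|M(R)\|_F^2\le2h(R)$.

For (b), Jensen's inequality bounds the expected norm by $1/\kappa$ times the expected norm of the same block matrix with Gaussian blocks. We use the following bound of Bandeira and van Handel (2016). If an $N\times N$ matrix has independent standard Gaussians in at most $m$ positions of each row and column, and zeros elsewhere, then its expected norm is $O(\sqrt m+\sqrt{\ln N})$. Here $m=\Delta d$ and $N\le d^2$. So the Haar block matrix has expected norm $O(\sqrt\Delta)$, and Markov's inequality applies. □

**Proof of Lemma 2:** Let $z$ have density $k(x,\cdot)$. The density of $y=1-\langle x,z\rangle$ is proportional to
$$e^{-d^2y}\,y^{(d-3)/2}\cdot(2-y)^{(d-3)/2}\,\mathbf 1_{[0,2]}(y).$$
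On $[0,\infty)$ this is a Gamma density of mean $(d-1)/(2d^2)$ multiplied by a nonincreasing function. Hence $\mathbf Ey\le1/(2d)$ and $\mathbf E\|x-z\|^2\le1/d$.

The law of $Ze_1$ is obtained from $e_1$ by two such steps. Therefore $\mathbf E\|Ze_1-e_1\|^2\le4/d$, which is the claim. □

**Proof of Lemma 3:** For subsets $R''\subseteq R$ of positive measure, define
$$\Psi(R'')=\frac{d}{12q}\|M(R'')\|_F^2-h(R'').$$
By Lemma 1(a), $-h\le\Psi\le-(1-\frac1{2q})h\le0$. Choose $R'$ with $\Psi(R')\ge\sup\Psi-1$. Comparing $R'$ with $R$ gives $(1-\frac1{2q})h(R')\le h(R)+1$, which implies the stated bound on $h(R')$.

To see that $R'$ is clean, let $\|X\|_F=1$. Then $\langle U,X\rangle\in[-\sqrt d,\sqrt d]$. Cut this range into $2d$ intervals of length $1/\sqrt d$. Let $R_j$ be the corresponding parts of $R'$ of positive measure, and let $p_j$ be their relative measures.

Since $\Psi(R_j)\le\Psi(R')+1$,
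$$\|M(R_j)\|_F^2-\|M(R')\|_F^2\le\frac{12q}d\Big(\ln\frac1{p_j}+1\Big).$$
Averaging with weights $p_j$, and using $M(R')=\sum_j p_jM(R_j)$, we obtain
$$\sum_jp_j\|M(R_j)-M(R')\|_F^2\le\frac{12q}d\big(\ln(2d)+1\big).$$
This bounds the variance of $\langle U,X\rangle$ between the parts. The variance within each part is at most $1/d$. For $d\ge3$ the sum of the two is at most $50q\ln d/d$. □
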